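# Exact Contraction Exponents for Products of Matérn Processes at Jumps and Edges, with an Application to Orthogonal Tucker Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product of independent Gaussian processes (PING) prior is used for piecewise smooth images because it retains Gaussian full conditionals. We determine what the multiplication gains. We work in Gaussian white noise on $[0,1]^d$, with $q$ Matérn-type factors of integer Sobolev order $s>d/2$ and a polynomially tailed prior on one global scale. At every piecewise $C^s$ function with a jump across a Lipschitz edge, the squared $L^2$ error of the posterior is bounded above and below, up to logarithms, by $n^{-\gamma_q}$, where
$$\frac1{\gamma_q}=1+\frac d{2s}+\Big\{\sum_{m=1}^q\mathrm B\Big(m,\,d-\frac d{2s}\Big)\Big\}^{-1}$$
and $\mathrm B$ is the Beta function. One factor gives the exponent $1/(d+1)$, and every further factor strictly improves it. For $d\ge2$ the exponent tends to $1/d$, the minimax exponent for images of bounded variation. For each $\eta>0$, one fixed choice of $(s,q)$ comes within a factor $n^\eta$ of the minimax rate, simultaneously over uniformly bounded balls of bounded variation and of the Besov spaces with $p\ge1$ that embed compactly in $L^2$. Finally, the upper bound for $d=1$ carries over to tempered posteriors in a fixed-rank version of the orthogonal Tucker mixed model of Roy and Sarkar.

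**Key Words:** Besov spaces, Edges, Posterior contraction, Product of Gaussian processes, Small-ball probabilities, Spatial adaptation, Tensor factorization

## 1 Introduction

Medical images are often smooth over large regions and change abruptly between them. A good prior should resolve the boundaries finely and the rest coarsely, without being told where the boundaries are.

**Motivation.** Roy et al. (2021) proposed the PING prior $f=\sigma g_1\cdots g_q$ for sparse, piecewise smooth signals. It is stationary whenever its factors are, and each factor has a Gaussian full conditional. Roy and Sarkar (2025) use it for the spatial mode matrices of their longitudinal Tucker model, choosing $q=3$ on empirical grounds. They give support and consistency results that hold for every $q$. These results leave open whether a product learns faster than a single Gaussian process, and what one more factor is worth.

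There is reason to expect no gain at an edge. The product has the same path regularity as one factor, and it has no parameter for local resolution.

**Existing Methods.** Linear estimators lose a power of $n$ on spatially inhomogeneous classes (Donoho and Johnstone, 1998). Agapiou and Wang (2024) proved that arbitrary sequences of Gaussian priors share this loss. Ročková and Rousseau (2024) showed that hyperpriors on scale, smoothness or truncation do not make Gaussian series priors spatially adaptive.

Positive results are known for priors built on a wavelet basis or a partition. They cover Laplace, spike-and-slab and tree priors in the two papers just cited, and heavy-tailed series priors (Agapiou and Castillo, 2024; see also Agapiou et al., 2026). Modulating the amplitude of one Gaussian process by another is an older modeling idea (Adams and Stegle, 2008). The theory in Roy et al. (2021) concerns the kurtosis of the prior. We know of no earlier contraction result that separates $q>1$ from $q=1$.

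**Our Proposed Approach.** A factor can change abruptly at low prior cost only where it is small. It cannot be small over a large region, because its own roughness would then be visible in the product. Its logarithm is therefore confined to a corridor that descends as one approaches the edge.

The product must remain of order one, so some factors must rise while others descend. A rising factor eventually reaches the top of the corridor and is of no further use at finer scales. The best schedule uses up the factors one at a time, and the resolution it reaches is a generalized harmonic sum. The optimization resembles the classical jeep problem (Fine, 1947). We show that it determines the prior probability of a small ball, and hence the posterior rate.

**Key Statistical Contributions.** All results concern white noise with known variance, integer $s$, and a polynomially tailed prior on $\sigma$.

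(a) We find the exact contraction exponent at piecewise $C^s$ functions with an edge, for every $d$, $s$ and $q$ (Theorem 1). The lower bound holds at each such function.

(b) For bounded functions, we bound the gap between PING and the ideal wavelet benchmark (Theorem 2). The gap in exponents vanishes as $s,q\to\infty$.

(c) We show that prior mass alone gives contraction of the ordinary PING posterior, up to logarithms, for any truth (Lemma 2).

(d) We obtain a rate for tempered posteriors in a fixed-rank orthogonal Tucker mixed model whose mode functions may jump (Theorem 3).

**Outline of the Paper.** Section 2 collects the Gaussian inequalities we use. Section 3 describes the models and Section 4 the priors. Section 5 states the results, and Section 6 discusses them. Proofs are in the Supplementary Materials.

## 2 Gaussian Process Basics

Let $g$ be a centered Gaussian process with continuous paths on $\Omega=[0,1]^d$ and reproducing kernel Hilbert space $\mathbb H$. The standard deviation of a continuous linear functional of $g$ equals its norm on $\mathbb H$. We use four further facts. For the first two, see Ghosal and van der Vaart (2017).

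**(G1) Concentration.** If a continuous seminorm $\mathcal N$ is at most $\omega\|\cdot\|_{\mathbb H}$ on $\mathbb H$, then $\Pr\{\mathcal N(g)>\mathbb E\mathcal N(g)+\omega\sqrt{2u}\}\le e^{-u}$.

**(G2) Shifts.** Let $S$ be closed, convex and symmetric. Then $\Pr(g-v\in S)\le\Pr(g\in S)$ for every continuous $v$. For $v\in\mathbb H$, also $\Pr(g-v\in S)\ge e^{-\|v\|_{\mathbb H}^2/2}\Pr(g\in S)$.

**(G3) Correlation** (Royen, 2014). For two such sets, $\Pr(g\in S\cap S')\ge\Pr(g\in S)\Pr(g\in S')$.

**(G4) Anti-concentration** (Carbery and Wright, 2001). A nonzero polynomial $X$ of degree at most $q$ in independent standard normal variables satisfies $\Pr\{|X|\le u(\mathbb EX^2)^{1/2}\}\le Cq\,u^{1/q}$.

Throughout, $\|\cdot\|$ is the $L^2$ norm. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,s,q$, the prior and the constants in the assumptions on the truth. They do not depend on $n$ or $\epsilon$.

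## 3 Signal and Longitudinal Tensor Models

**A Single Image.** We observe
$$dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),\qquad x\in\Omega. \tag{1}$$
The truth is $f_0$, expectation under it is $\mathbb E_0$, and $\Pi(\cdot\mid Y)$ is the ordinary posterior.

**Longitudinal Images.** Consider $N$ subjects in a fixed number of groups. Subject $i$ has a bounded number of visits, at arbitrary times $t_{iv}$. With $V\ge1$ playing the role of the number of voxels, we observe
$$dY_{iv}(x)=\mu^{(i)}(x,t_{iv})\,dx+V^{-1/2}\,dW_{iv}(x),\qquad x\in[0,1]^3, \tag{2}$$
where the noises are independent and
$$\mu^{(i)}(x,t)=\sum_z\eta^{(i)}_{\alpha,z}\prod_{j=1}^3a^{(j)}_{\alpha,z_j}(x_j)+\sum_{z,l}\eta^{(i)}_{\beta,z,l}\,e_l(t)\prod_{j=1}^3a^{(j)}_{\beta,z_j}(x_j).$$
The ranks are fixed, and the $e_l$ form a fixed finite family of bounded functions, such as B-splines. This is a white noise version of the model of Roy and Sarkar (2025), with their group and time mode matrices absorbed into the cores.

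## 4 Prior Specification

**PING Prior.** In (1), let $f=\sigma\prod_{k=1}^qg_k$, where $\sigma,g_1,\dots,g_q$ are independent and the $g_k$ are copies of $g$.

**Mode Matrices.** In (2), the six mode matrices are independent. We use the following version of the subspace-constrained construction of Roy and Sarkar. The columns of each matrix are drawn in order as PING processes on $[0,1]$. For each column, $\sigma,g_2,\dots,g_q$ are drawn afresh. Then $g_1$ is drawn from its Gaussian law conditioned on the linear constraints that make the column orthogonal to the earlier ones.

**Core Tensors.** Core entries are conditionally independent and normal. Their means and variances depend on the group and the core index, and have independent priors with positive continuous densities.

## 5 Large-sample Properties

**Assumptions.**

1. *(Matérn-type Factors)* $\mathbb H=H^s(\Omega)$ with equivalent norms, for an integer $s>d/2$.
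2. *(Diffuse Scale)* The density of $\sigma$ is at least $c\min(u,1/u)^C$ at every $u>0$.
3. *(Piecewise Smoothness)* There is a nonempty closed $\Gamma\subset\Omega$ whose $r$-neighborhood in $\Omega$ has volume at most $Cr$ for all $r>0$. Off $\Gamma$, the function $f_0$ is $C^s$ with bounded derivatives of orders $0,\dots,s$.
4. *(An Edge)* Near an interior point $x_0$, after relabeling the axes, $f_0$ equals $f^+$ above and $f^-$ below a Lipschitz graph through $x_0$. The functions $f^\pm$ are continuous at $x_0$ and differ there. For $d=1$ this means a jump at $x_0$.

Assumption 1 holds for the Matérn kernel with smoothness $s-d/2$ and any fixed range. The case $d=s=1$ includes the Ornstein–Uhlenbeck process, the continuum analogue of a path-graph Laplacian prior. Assumption 2 holds for half-$t$ priors. It fails near zero for an inverse gamma prior.

For $\kappa>0$ and $\ell\in\{1,d\}$, define
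$$H_q(\kappa)=\sum_{m=1}^q\mathrm B(m,\kappa),\qquad \kappa_\ell=\frac d\ell-\frac d{2s},\qquad \Delta_\ell=\frac d{2s}+\frac1{H_q(\kappa_\ell)},\qquad \gamma_q=\frac1{1+\Delta_1}.$$
Thus $H_q(1)$ is the $q$th harmonic number.

**Lemma 1 (Small-Ball Exponent).** *Let $\epsilon$ be small, $L=\log(1/\epsilon)$, and $\varphi(\epsilon)=-\log\Pi(\|f-f_0\|\le\epsilon)$.*

*(i) Under Assumptions 1–3, $\varphi(\epsilon)\le\epsilon^{-2\Delta_1}L^C$.*

*(ii) Under Assumptions 1 and 4, and for any law of $\sigma$, $\varphi(\epsilon)\ge\epsilon^{-2\Delta_1}L^{-C}$.*

**Lemma 2 (Prior Mass Suffices).** *Let Assumption 1 hold, let $\sigma$ have any law, and let $\log n\le n\epsilon_n^2\le n$. Uniformly over $f_0\in L^2(\Omega)$ with $\Pi(\|f-f_0\|\le\epsilon_n)\ge e^{-n\epsilon_n^2}$,*
$$\mathbb E_0\,\Pi\{\|f-f_0\|>\epsilon_n(\log n)^{2q+3}\mid Y\}\to0 .$$

**Theorem 1.** *Under Assumptions 1–4, there is a constant $C$ such that*
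$$\mathbb E_0\,\Pi\big\{n^{-\gamma_q}(\log n)^{-C}\le\|f-f_0\|^2\le n^{-\gamma_q}(\log n)^{C}\ \big|\ Y\big\}\to1 .$$

We have $\gamma_1=1/(d+1)$ for every $s$, and $\gamma_q$ is strictly increasing in $q$. Summing Beta integrals gives $H_\infty(\kappa)=\int_0^1(1-u)^{\kappa-2}du$. Hence $\gamma_q$ tends to $2s/(2s+1)$ if $d=1$, and to $1/d$ if $d\ge2$.

**Table 1.** The exponent $\gamma_q$.

| $(d,s)$ | $q=1$ | $q=2$ | $q=3$ | $q\to\infty$ |
|---|---|---|---|---|
| $(1,1)$ | 1/2 | 5/9 | 11/19 | 2/3 |
| $(1,2)$ | 1/2 | 11/19 | 51/83 | 4/5 |
| $(2,2)$ | 1/3 | 7/18 | 19/46 | 1/2 |
| $(3,2)$ | 1/4 | 17/59 | 107/353 | 1/3 |

The next theorem needs no geometric description of the singularities. It compares PING with the ideal wavelet risk of Donoho and Johnstone (1994). Fix a compactly supported $C^s$ orthonormal wavelet basis $(\psi_I)$ of $L^2(\mathbb R^d)$, with scaling functions at unit scale. The basis plays no part in the prior.

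**Theorem 2.** *Let Assumptions 1–2 hold, and fix $R>0$ and $\gamma_0\in(0,1]$. Suppose $f_0$ is the restriction to $\Omega$ of some $\bar f=\sum_I\theta_I\psi_I$ with*
$$\|\bar f\|_\infty\le R,\qquad \sum_I\min(\theta_I^2,u^2)\le Ru^{2\gamma_0}\quad(0<u\le1).$$
*Define $\gamma'$ by $1/\gamma'=1/\gamma_0+\Delta_d$. Then, uniformly over such $f_0$,*
$$\mathbb E_0\,\Pi\{\|f-f_0\|^2>n^{-\gamma'}(\log n)^C\mid Y\}\to0 .$$

**Corollary 1.** *For every $d$ and $\eta>0$ there are $s$ and $q$ such that, under Assumptions 1–2, the squared $L^2$ contraction rate is at most $n^{-\gamma_0+\eta}$ uniformly over each of the following classes:*

- *bounded subsets of $B^\beta_{p,\infty}\cap L^\infty$, for all $1\le p\le\infty$ and $\beta>d(1/p-1/2)_+$, with $\gamma_0=2\beta/(2\beta+d)$;*
- *bounded subsets of $BV\cap L^\infty$ when $d\ge2$, with $\gamma_0=1/d$.*

These values of $\gamma_0$ are the minimax exponents over the corresponding balls (Donoho and Johnstone, 1998; del Álamo et al., 2021).

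For model (2), let $\Pi_\varrho(\cdot\mid Y)$ be the posterior with the likelihood raised to a fixed power $\varrho\in(0,1)$.

**Theorem 3.** *In model (2), let Assumptions 1–2 hold with $d=1$, and let $n=NV\to\infty$. Suppose the truth has the specified ranks and core entries bounded by $\log n$ in absolute value. Suppose each true mode matrix has fixed orthonormal columns that satisfy Assumption 3 with $\Gamma$ finite. With $\gamma_q$ computed for $d=1$,*
$$\mathbb E_0\,\Pi_\varrho\Big\{\frac1N\sum_{i,v}\|\mu^{(i)}(\cdot,t_{iv})-\mu_0^{(i)}(\cdot,t_{iv})\|^2>\big(n^{-\gamma_q}+V^{-1}\big)(\log n)^C\ \Big|\ Y\Big\}\to0 .$$

Gaussian random effects with fixed means and variances satisfy the bound on the cores with probability tending to one. The term $V^{-1}$ is the cost of estimating each subject's own core.

## 6 Discussion

**Summary.** Multiplying Matérn processes gives spatial adaptation, and the number of factors controls how much. At an edge, each factor gains a power of $n$, with diminishing returns. The lower bound also shows a limitation. For $d\ge2$, no fixed $q$ attains the exponent $1/d$ at any image covered by Theorem 1.

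**Broader Applicability and Extensions.** The logarithmic factors have not been optimized, and the results say nothing about the mixing of the Gibbs sampler. Noninteger $s$, analytic kernels and finite-basis approximations of the factors are not covered. Theorem 3 is only an upper bound, and only for the tempered posterior. A Tucker model adds several products together, and such sums may do better than one product. Their exact exponent remains open.

---

# Supplementary Materials

## S.1 Auxiliary Results

Put $\nu=s-d/2\ge1/2$. Cubes are closed, axis-parallel and contained in $\Omega$. For a cube $Q$ with side $r$ and lower corner $x_Q$, we use the following notation.

- $\|\cdot\|_{\infty,Q}$ and $\|\cdot\|_{2,Q}$ are the supremum and $L^2$ norms on $Q$.
- $\pi_Q$ is the $L^2(Q)$ projection onto polynomials of degree less than $s$, and $D(v,Q)=r^{-\nu}\|v-\pi_Qv\|_{\infty,Q}$.
- $\mathcal V_Q$ is the space of polynomials on $Q$ of degree at most $q(s-1)$, and $P_Q$ is the $L^2(Q)$ projection onto it.
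- $b_Q=c_0r^\nu b\{(\cdot-x_Q)/r\}$, where $b(y)=\prod_i\{y_i(1-y_i)\}^s$ on $[0,1]^d$ and $b=0$ elsewhere. The constant $c_0$ is chosen below.

Scaling and compactness give three facts about polynomials of bounded degree, uniformly in $Q$.

**(P1)** $\|p\|_{\infty,Q}^2\asymp r^{-d}\|p\|_{2,Q}^2\asymp r^{-d-j\nu}\int_Qb_Q^jp^2$ for $1\le j\le q$.

**(P2)** The supremum norm of a product of at most $q$ polynomials is comparable to the product of their supremum norms.

**(P3)** For each $\eta>0$ there is $c_\eta>0$ such that $|p|\ge c_\eta\|p\|_{\infty,Q}$ outside a fraction $\eta$ of $Q$.

**Lemma S.1 (Local Behavior of One Factor).** *Let Assumption 1 hold.*

*(i) Let $\mu$ be a finite measure on cubes of a common side, with total mass $|\mu|$ and with $\mu\{Q:y\in Q\}\le\omega$ for almost every $y$. For $u\ge1$,*
$$\Pr\Big\{\int D(g,Q)^2d\mu>C(|\mu|+\omega u)\Big\}\le e^{-u},\qquad \Pr\{\|g\|_{C^{1/5}}>C\sqrt u\}\le e^{-u}.$$

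*(ii) Let $v\in H^s$, and let $Q_1,\dots,Q_m$ have sides $r_i\ge r_*$, where $r_*\le1/2$. Then*
$$\Pr\{\|g-v\|_{\infty,Q_i}\le Cr_i^\nu\text{ for all }i\}\ge\exp\{-C\|v\|_{H^s}^2-Cm\log(1/r_*)\}.$$
*This also holds if $g$ is conditioned on the vanishing of finitely many continuous linear functionals that vanish at $v$.*

*(iii) For finitely many cubes with disjoint interiors, one can write $g=g'+\sum_Q\xi_Qb_Q$ in law, where the $\xi_Q$ are independent standard normal variables, independent of $g'$.*

*Proof.* On the unit cube, $H^s\subset C^{1/4}$. By the Poincaré inequality and scaling, the function $y\mapsto r^{-\nu}(v-\pi_Qv)(x_Q+ry)$ has $C^{1/4}$ norm at most $C|v|_{H^s(Q)}$, where $|\cdot|_{H^s(Q)}$ is the seminorm of order $s$.

With $g$ in place of $v$, this process has bounded variance, and its increments have standard deviation at most $C|y-y'|^{1/4}$. Dudley's entropy bound gives $\mathbb ED(g,Q)^2\le C$. Kolmogorov's criterion likewise gives $\mathbb E\|g\|_{C^{1/5}}<\infty$. Since $\int D(v,Q)^2d\mu\le C\omega\|v\|_{H^s}^2$, part (i) follows from (G1). For the Hölder norm, apply (G1) on finite sets of points and pass to the limit.

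For (ii), we have $\Pr\{D(g,Q_i)\le C\}\ge1/2$. Each coefficient of $\pi_{Q_i}g$ in a fixed rescaled basis has bounded variance, so it is at most $r_i^\nu$ in absolute value with probability at least $cr_i^\nu$. Intersect these events using (G3), and shift by $v$ using (G2).

The conditioned process $g^\circ$ has as its reproducing space the constrained subspace of $\mathbb H$, with the same norm. Also $g$ is the sum of $g^\circ$ and an independent process. By (G2), $g^\circ$ gives closed symmetric convex sets at least the probability that $g$ does, so the same bound follows.

For (iii), the $b_Q$ have essentially disjoint supports and $\|b_Q\|_{H^s}\le Cc_0$. Choose $c_0$ so that $\|\sum x_Q'b_Q\|_{\mathbb H}^2\le\sum x_Q'^2$ for all real coefficients $x'_Q$. Then the covariance of $g$ minus $\sum_Qb_Q\otimes b_Q$ is positive semidefinite, and we take it as the covariance of $g'$. ∎

The next lemma solves the scheduling problem described in the Introduction.

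**Lemma S.2 (Optimal Schedule).** *Let $\lambda,\kappa,T>0$ and*
$$\Lambda(t)=\Lambda_0-\lambda t,\qquad U(t)=\Lambda_0+\lambda w-\kappa\lambda t .$$

*(i) Suppose $T=wH_q(\kappa)$. There are times $T=t_1>\dots>t_q>0$ and $q\lambda$-Lipschitz functions $\phi_1,\dots,\phi_q\ge\Lambda$ on $[0,T]$ with $\sum_k\phi_k\equiv q\Lambda_0$, such that $\phi_k\le U$ on $[0,t_k]$ and $\phi_k$ is constant on $[t_k,T]$.*

*(ii) Let $a_1,\dots,a_q\le U(0)$ with $\min_ka_k\le U(T)$. Suppose that*
$$\sum_{k\notin F}\{a_k-\Lambda(t)\}\ge0\quad\text{for all }t\in[0,T]\text{ and all }F\subset\{k:a_k\ge U(t)\}. \tag{S.1}$$
*Then $T\le wH_q(\kappa)$.*

*Proof.* Write $\mathrm B_m=\mathrm B(m,\kappa)$, $H_q=H_q(\kappa)$ and $H_0=0$. We have $\kappa\mathrm B_1=1$, and $(m-1+\kappa)\mathrm B_m=(m-1)\mathrm B_{m-1}$ for $m\ge2$. Summing gives
$$(\kappa-1)H_q+q\mathrm B_q=1,\qquad\text{that is,}\qquad(q-1+\kappa)H_q=1+qH_{q-1}. \tag{S.2}$$

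(i) Start all functions at $\Lambda_0$. Let $\phi_1,\dots,\phi_{q-1}$ follow $\Lambda$, while $\phi_q$ has slope $(q-1)\lambda$. It meets $U$ at $t_q=w/(q-1+\kappa)$ and is held constant afterwards. At that time $U-\Lambda=\lambda qt_q$. The other functions thus face the same problem with $q-1$ and $qt_q$ in place of $q$ and $w$. By induction and (S.2), the total duration is $t_q(1+qH_{q-1})=wH_q$.

(ii) Order $a_1\le\dots\le a_q$, and set $t_k=\min\{T,U^{-1}(a_k)\}$ and $t_{q+1}=0$. Then $T=t_1\ge\dots\ge t_{q+1}$ and $a_k\le U(t_k)$. We claim that
$$y_m:=\frac\kappa m(t_1+\dots+t_m)-w\le t_{m+1},\qquad1\le m\le q .$$
If $t_{m+1}<T$, this follows from (S.1) with $t=t_{m+1}$ and $F=\{m+1,\dots,q\}$. If $t_{m+1}=T$, use $t=T$ and $F=\{k:a_k>U(T)\}$, whose complement is nonempty. This gives $U(T)\ge\Lambda(T)$, which is the claim in that case.

With $y_0=T$, it follows that
$$my_m+w=(m-1)y_{m-1}+\kappa t_m\ge(m-1+\kappa)y_{m-1}.$$
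Multiply by $\mathrm B_m$ and sum over $m$. The sum telescopes to $q\mathrm B_qy_q+wH_q\ge T$, and $y_q\le0$. ∎

In the next lemma, $\rho(x)$ is the resolution needed at $x$.

**Lemma S.3 (Prior Mass).** *Let Assumptions 1–2 hold. Let $\ell\in\{1,d\}$, $L=\log(1/\epsilon)$ and $\epsilon^C\le r_0\le1$. Suppose that $\rho:\mathbb R^d\to[r_0\epsilon^{2/\ell},r_0]$ is 1-Lipschitz, that $f_*\in C^s(\Omega)$, and that*
$$\int_\Omega(r_0/\rho)^\ell\le CL,\qquad|\partial^\iota f_*|\le CL\rho^{-|\iota|}\quad(|\iota|\le s).$$
*Then, for small $\epsilon$,*
$$\Pi(\|f-f_*\|\le\epsilon L^2)\ge\exp(-r_0^{-d}\epsilon^{-2\Delta_\ell}L^4).$$

*Proof.* **The corridor.** Put
$$K=r_0^{-d}\epsilon^{-2\Delta_\ell},\qquad T=2L,\qquad t=\ell\log(r_0/\rho),\qquad h=(Ke^t)^{-1/d},\qquad\zeta=\epsilon e^{t/2}.$$
The last three are functions of $x$, with $0\le t\le T$, $\epsilon\le\zeta\le1$ and $\int_\Omega e^t\le CL$. Define $U$ and $\Lambda$ by
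$$e^{U(t)}=K^{1/2}e^{t/2}\rho^s,\qquad e^{\Lambda(t)}=h^\nu/\zeta .$$
These are affine in $t$, and have the form in Lemma S.2 with $\lambda=s/d$, $\kappa=\kappa_\ell$ and
$$\lambda w=\lambda\log(Kr_0^d)-L=\lambda T/H_q(\kappa_\ell).$$
Take the functions $\phi_k$ of Lemma S.2(i). Since $\Lambda\le\phi_1\le U$ on $[0,T]$, we have $h^\nu\le h^{-d/2}\rho^s$, so $h\le\rho$.

**The centers.** We smooth $\phi_k(t(x))$ at scale $\rho$, as in Whitney's regularization of distance. Let $\chi\ge0$ be smooth, equal to one on the ball of radius $1/4$, and supported in the ball of radius $1/2$. Set
$$u_k(x)=\frac{\int\phi_k(t(y))\,\chi\{(x-y)/\rho(y)\}\,dy}{\int\chi\{(x-y)/\rho(y)\}\,dy}.$$
Only points with $\rho(y)\asymp\rho(x)$ contribute, and for these $|t(y)-t(x)|\le C$. The denominator is comparable to $\rho(x)^d$. To bound derivatives at a point $x$, first subtract the constant $\phi_k(t(x))$ from $\phi_k$. This gives
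$$\sum_ku_k\equiv q\Lambda(0),\qquad|u_k-\phi_k(t)|\le C,\qquad|\partial^\iota u_k|\le C\rho^{-|\iota|}\quad(1\le|\iota|\le s).$$
Moreover $u_k=\phi_k(t_k)$ wherever $t>t_k+C$.

Put $v_1=f_*e^{u_1}$, and $v_k=e^{u_k}$ for $k\ge2$. Where $t\le t_k+C$, we have
$$|\partial^\iota v_k|^2\lesssim L^2e^{2U(t)}\rho^{-2s}=L^2Ke^t\qquad(|\iota|\le s).$$
For $k=1$ this covers all of $\Omega$. Elsewhere $v_k$ is a constant at most $e^{U(0)}\le K^{1/2}$. Hence $\|v_k\|_{H^s}^2\lesssim KL^3$.

**The fluctuations.** Partition $\Omega$ into the maximal dyadic cubes $Q$ with side $r\le\inf_Qh/(4\sqrt d)$. Each has a parent, because $h\le1$. The parent contains a point $y$ with $h(y)\lesssim r$. Every $x\in Q$ has $|x-y|\le h(x)/2\le\rho(x)/2$, and so $h(x)\asymp h(y)$. Thus $r\asymp h$ on $Q$, and the number of cubes is at most $C\int h^{-d}\lesssim KL$. Their sides are at least $\epsilon^C$.

By Lemma S.1(ii) and Assumption 2, the event
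$$|g_k-v_k|\le Ch^\nu\ \text{ on }\Omega\text{ for all }k,\qquad|\sigma e^{q\Lambda(0)}-1|\le\epsilon \tag{S.3}$$
has probability at least $\exp(-CKL^3)$. Since $h^\nu=\zeta e^{\Lambda(t)}\lesssim\zeta e^{u_k}$, on this event
$$f=\{1+O(\epsilon)\}\{f_*+O(\zeta)\}\prod_{k\ge2}\{1+O(\zeta)\}=f_*+O(L\zeta).$$
Finally, $\|\zeta\|\lesssim\epsilon L^{1/2}$. ∎

## S.2 Proof of Lemma 1

### Part (i)

Take $\ell=r_0=1$ and $\rho=\min[1,\max\{\epsilon^2,\operatorname{dist}(\cdot,\Gamma)\}]$. Assumption 3 gives $\int\rho^{-1}\le CL$. Let $\chi_\epsilon$ be the indicator of $\{\operatorname{dist}(\cdot,\Gamma)>2\epsilon^2\}$, mollified at scale $\epsilon^2$. Then $f_*=\chi_\epsilon f_0$ satisfies the conditions of Lemma S.3, and $\|f_*-f_0\|\le C\epsilon$. Hence $\varphi(2\epsilon L^2)\le\epsilon^{-2\Delta_1}L^4$. Replacing $\epsilon$ by $\epsilon/L^3$ proves the claim.

### Part (ii)

Set $K=\epsilon^{-2\Delta_1}L^{-C_*}$. The constant $C_*$ is chosen at the end, and no other constant depends on it. We show that $\Pi(\|f-f_0\|\le\epsilon)\le CLe^{-2K}$ for small $\epsilon$.

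**Step 0: Geometry.** Let $\Gamma_0$ be the part of the graph over a small cube around $x_0$ in the first $d-1$ coordinates. Let $\mu$ be the image on $\Gamma_0$ of the uniform law on that cube. For $d=1$ it is the point mass at $x_0$. Write $Q(x,r)$ for the cube of side $r$ centered at $x$. Then
$$\mu\{x:y\in Q(x,r)\}\le Cr^{d-1}\quad\text{for every }y. \tag{S.4}$$

For $x\in\Gamma_0$, the rescaled cube $Q(x,r)$ contains two fixed open truncated cones, one on each side of the graph. A function taking the distinct values $f^\pm(x_0)$ on these cones has positive $L^2$ distance from the polynomials of any fixed degree. So if $\Gamma_0$ and a dyadic number $r_1$ are small enough, then for all $x\in\Gamma_0$, $r\le r_1$ and $Q=Q(x,r)$:

- **(E1)** $|f_0|\le C$ on $Q$, and $|f_0|\ge c$ on a fraction at least $c$ of $Q$;
- **(E2)** $\|f_0-p\|_{2,Q}\ge cr^{d/2}$ for every $p\in\mathcal V_Q$.

Let $\delta\asymp\epsilon^2L^2$ be dyadic, and consider the $O(L)$ dyadic scales $r\in[\delta,r_1]$. By (S.2), $1/H_q(\kappa_1)>\kappa_1-1$, so $\Delta_1>d-1$. Hence $Kr^{d-1}\ge1$ at all these scales. With $t=\log(1/r)$, put
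$$e^{U(t)}=K^{1/2}r^{s-1/2},\qquad e^{\Lambda(t)}=\epsilon^{-1}K^{1/2}(r/K)^{s/d}.$$
These have the form in Lemma S.2 with $\lambda=s/d$, $\kappa=\kappa_1$ and $\lambda w=\lambda\log K-L$.

**Step 1: No factor is amplified too much.** Let $S_r$ be the union of the dyadic cubes of side $r$ that meet some $Q(x,r)$ with $x\in\Gamma_0$. Its volume is at most $C_0r$. Put
$$A_k=\sigma\prod_{l\ne k}g_l,\qquad G_{k,r}=\{y\in S_r:|A_k(y)|>L^{C_1}e^{-\Lambda(t)}\}.$$
We claim that, for a suitable $C_1$,
$$\Pi\{\|f-f_0\|\le\epsilon,\ \operatorname{vol}(G_{k,r})>r/L^2\}\le e^{-2K}. \tag{S.5}$$

Condition on $A_k$ and suppose $\operatorname{vol}(G_{k,r})>r/L^2$. Let $h\le r$ be the largest dyadic number with $h^d\le r/(8KL^2)$, and divide $S_r$ into dyadic cubes of side $h$. At least $r/(2L^2h^d)\ge4K$ of them have a fraction at least $1/(2C_0L^2)$ of their volume in $G_{k,r}$. Choose $m=\lceil2K\rceil$ such cubes.

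The function $b$ is at least $(\eta/4d)^{sd}$ outside a subset of the unit cube of volume $\eta$. Each chosen cube therefore satisfies
$$\|A_kb_Q\|^2\ge L^{2C_1-C}e^{-2\Lambda(t)}h^{2s}\ge100\,\epsilon^2/m$$
if $C_1$ is large. Decompose $g_k$ as in Lemma S.1(iii), and condition also on $g_k'$. The functions $A_kb_Q$ are orthogonal. So $\|f-f_0\|\le\epsilon$ confines $(\xi_Q)$ to a ball in $\mathbb R^m$ of squared radius $m/100$. Such a ball has Gaussian measure at most $(e/100)^{m/2}\le e^{-m}$. This proves (S.5).

**Step 2: A typical point on the edge.** By Lemma S.1(i) and (S.4), each of the bounds
$$\int D\{g_k,Q(x,r)\}^2d\mu(x)\le CKr^{d-1},\qquad\|g_k\|_\infty\le CK^{1/2}$$
fails with probability at most $e^{-2K}$. It now suffices to derive a contradiction when all these bounds hold, $\|f-f_0\|\le\epsilon$, and $\operatorname{vol}(G_{k,r})\le r/L^2$ for all $k$ and $r$.

By Fubini's theorem and (S.4), the $\mu$-averages of $\operatorname{vol}\{G_{k,r}\cap Q(x,r)\}$ and of $\|f-f_0\|^2_{2,Q(x,r)}$ are at most $Cr^d/L^2$. Apply Markov's inequality to these $O(L)$ averages and to those of $D^2$. We obtain one point $x$ such that, for all $k$ and $r$, with $Q=Q(x,r)$,
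$$\|g_k-\pi_Qg_k\|_{\infty,Q}\le CL^{1/2}e^{U(t)},\qquad\operatorname{vol}(G_{k,r}\cap Q)+\|f-f_0\|_{2,Q}^2\le Cr^d/L. \tag{S.6}$$

**Step 3: Constraints on the sizes of the factors.** Let $M_k=\|g_k\|_{\infty,Q(x,\delta)}$. Call $k$ *rigid at $r$* if $M_k\ge Le^{U(t)}$. In that case, by (S.6), the polynomial $p_k=\pi_Qg_k$ on $Q=Q(x,r)$ satisfies
$$\|p_k\|_{\infty,Q}\ge M_k/2,\qquad\|g_k-p_k\|_{\infty,Q}\le CL^{-1/2}\|p_k\|_{\infty,Q}.$$

Some index is not rigid at $\delta$. Otherwise (P1) and (P2) would give $\|f-p\|_{2,Q}\le CL^{-1/2}\|p\|_{2,Q}$ for $p=\sigma\prod p_k$ and $Q=Q(x,\delta)$. Since $\|f\|_{2,Q}\le C\delta^{d/2}$, this and (S.6) would contradict (E2).

Now fix any scale $r$. By (E1), (S.6) and (P3), there is a point $y\in Q(x,r)$ with three properties:

- $c\le|f(y)|\le C$;
- $y\notin G_{k,r}$ for every $k$;
- $|g_k(y)|\ge cM_k$ for every $k$ that is rigid at $r$.

Since $f=A_kg_k$, the first two imply $|g_k(y)|\ge cL^{-C_1}e^{\Lambda(t)}$ for every $k$. The first, applied at $r=\delta$, also gives $\sigma\prod_kM_k\ge c$. For any set $F$ of indices rigid at $r$,
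$$C\ge|f(y)|\ge\sigma\prod_{k\in F}cM_k\prod_{k\notin F}cL^{-C_1}e^{\Lambda(t)}.$$
Comparing with $\sigma\prod_kM_k\ge c$ yields
$$\sum_{k\notin F}\{\log M_k-\Lambda(t)\}\ge-C\log L .$$

**Step 4: The contradiction.** Put $T=\log(1/\delta)=2L-O(\log L)$. Every $t\in[0,T]$ is within a bounded distance of $\log(1/r)$ for one of our scales. Thus the numbers $a_k=\log M_k$ satisfy all hypotheses of Lemma S.2(ii) for the lines $U+C_2\log L$ and $\Lambda-C_2\log L$, with $C_2$ large. The lemma gives
$$\lambda T\le H_q(\kappa_1)\,(\lambda\log K-L+2C_2\log L).$$
Equivalently, $\log K\ge2\Delta_1L-C\log L$. This is false if $C_*>C$. ∎

## S.3 Proof of Lemma 2

Write $\epsilon=\epsilon_n$ and $K=n\epsilon^2$. In this proof,
$$L=\log n,\qquad m=\lceil3K\rceil,\qquad\tau=L/\sqrt n,\qquad J=\lceil5(qs+q+1)\log_2n\rceil .$$
Let $\mathcal L_f$ be the likelihood ratio of $f$ to $f_0$. Apply Jensen's inequality to the prior conditioned on $\{\|f-f_0\|\le\epsilon\}$. The averaged log-likelihood ratio is normal, with mean at least $-K/2$ and variance at most $K$. Hence
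$$\int\mathcal L_f\,d\Pi\ge e^{-2K}\quad\text{with probability at least }1-e^{-K/8}. \tag{S.7}$$

Let $\Pr$ denote the joint law in which $f\sim\Pi$ and $Y$ follows (1). It suffices to find an event $\mathcal A$ for $Y$, with probability tending to one under $f_0$, such that
$$\Pr(\mathcal A,\ \|f-f_0\|>\epsilon L^{2q+3})=o(e^{-2K}). \tag{S.8}$$
Indeed, the left side is the $\mathbb E_0$-expectation of the posterior numerator on $\mathcal A$.

Put $dZ=dY-f_0\,dx$. Let $\mathcal A_1$ be the event that $\|P_QZ\|\le\tau$ for all dyadic cubes of level at most $J$. Under $f_0$, its complement has probability at most $n^Ce^{-cL^2}$.

**Step 1: Few cubes carry large prior fluctuations.** Fix a level at most $J$, with side $r$. Write $g_k=g_k'+\sum_Q\xi_{kQ}b_Q$ over the cubes of this level. Given $\sigma$ and the $g_k'$, the vector $P_Qf$ is multi-affine in $\xi_{1Q},\dots,\xi_{qQ}$. Its nonconstant coefficients are
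$$P_Q\Big(\sigma b_Q^{q-|F|}\prod_{k\in F}g_k'\Big),\qquad F\subsetneq\{1,\dots,q\}.$$
Call $Q$ *active* if one of these has norm at least $C_3\tau$.

For an active cube, project $P_Qf$ on the direction of that coefficient. The resulting polynomial has variance at least $C_3^2\tau^2$. By (G4), for large $C_3$, the vector $P_Qf$ falls in any given ball of radius $\tau$ with conditional probability at most $1/e$. These vectors are conditionally independent across cubes, and independent of $W$. Therefore
$$\Pr(\mathcal A_1,\ \text{at least }m\text{ cubes of this level are active})\le e^{-m}.$$

Call $Q$ *exceptional* if $D(g_k,Q)>L$ or $|\xi_{kQ}|>L$ for some $k$. By Lemma S.1(i) and a union bound over sets of $m$ cubes, the probability of at least $2qm$ exceptional cubes is at most $2q\,n^{Cm}e^{-cmL^2}\le e^{-m}$.

**Step 2: On the other cubes, $f$ is nearly a polynomial.** Suppose $Q$ is neither active nor exceptional, and put $p_k=\pi_Qg_k$. Both $g_k$ and $g_k'$ are within $CLr^\nu$ of $p_k$ on $Q$. Define
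$$F_0=\{k:\|p_k\|_{\infty,Q}\ge L^2r^\nu\},\qquad\bar M_k=\max(\|p_k\|_{\infty,Q},L^2r^\nu).$$
Let $F\subset F_0$ with $|F|<q$. By (P2), $\prod_{F}g_k'$ differs from $p_F=\prod_Fp_k$ by at most $CL^{-1}\|p_F\|_{\infty,Q}$. Pair the coefficient indexed by $F$ with $p_F\in\mathcal V_Q$, and use (P1) and (P2). Since $Q$ is not active,
$$\sigma r^{d/2+\nu(q-|F|)}\prod_{k\in F}\|p_k\|_{\infty,Q}\le C\tau. \tag{S.9}$$
Taking $F=F_0\setminus\{k\}$ gives $\sigma r^{d/2+\nu}\prod_{l\ne k}\bar M_l\le CL^{2q-2}\tau$ for every $k$. Replace the factors $g_k$ by $p_k$ one at a time. Since $\sigma\prod p_k\in\mathcal V_Q$, we obtain, for large $n$,
$$\|f-P_Qf\|_{2,Q}\le L^{2q}\tau. \tag{S.10}$$

For $F=\emptyset$, (S.9) requires only that $Q$ is not active. Apply it at the first level with at least $m$ cubes, where $r\ge cn^{-1/d}$. This shows that $\Pr(\mathcal A_1,\ \sigma>n^{qs})\le e^{-m}$. By Lemma S.1(i), also $\max_k\|g_k\|_{C^{1/5}}\le n$ except with probability $qe^{-cn^2}$. Together these bounds give $\|f\|_{C^{1/5}}\le Cn^{qs+q}$, and then every cube of level $J$ satisfies (S.10).

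**Step 3: An adaptive partition.** The conclusions so far concern only $(\sigma,g_1,\dots,g_q,Y)$, so we may combine them across levels. Outside an event of probability at most $CLe^{-3K}$, the event $\mathcal A_1$ implies that at most $(2q+1)m$ cubes per level violate (S.10), and none at level $J$.

Starting from $\Omega$, split every cube that violates (S.10), as in Birman and Solomjak (1967). This produces a dyadic partition $\mathcal Q$, depending only on $f$, of depth at most $J$ and with at most $C_4KL$ cubes. The distance from $f$ to $\bigoplus_{Q\in\mathcal Q}\mathcal V_Q$ is at most $(C_4KL)^{1/2}L^{2q}\tau\le\epsilon L^{2q+2}$.

**Step 4: Testing.** Let $\mathcal A_2$ be the event that, for every dyadic partition obeying these depth and size bounds, the projection of $Z$ onto $\mathbb Rf_0+\bigoplus_Q\mathcal V_Q$ has norm at most $\epsilon L^2$. There are at most $e^{CKL^2}$ such spaces, each of dimension at most $CKL$. A chi-square bound shows that $\mathcal A_2$ fails under $f_0$ with probability at most $e^{CKL^2-cKL^4}\to0$.

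If $f$ admits a partition as in Step 3 and $\|f-f_0\|>\epsilon L^{2q+3}$, the projection of $f-f_0$ onto the corresponding space has norm at least $2\epsilon L^2$. Under this $f$, the event $\mathcal A_2$ has probability at most $e^{-KL^4/2}$.

With $\mathcal A=\mathcal A_1\cap\mathcal A_2$, the left side of (S.8) is thus at most $CLe^{-3K}+e^{-KL^4/2}$. This is $o(e^{-2K})$ because $K\ge L$. None of the bounds depends on $f_0$. ∎

## S.4 Proof of Theorem 1

Since $\gamma_q\Delta_1=1-\gamma_q$, Lemma 1(i) verifies the hypothesis of Lemma 2 for $\epsilon_n=n^{-\gamma_q/2}(\log n)^C$ with $C$ large. This gives the upper bound.

For the lower bound we compare prior masses, as in Castillo (2008). Let $S=\{\|f-f_0\|\le n^{-\gamma_q/2}(\log n)^{-C'}\}$. By Lemma 1(ii), $\Pi(S)\le e^{-3n\epsilon_n^2}$ for large $C'$. Since $\mathbb E_0\int_S\mathcal L_f\,d\Pi=\Pi(S)$, (S.7) gives $\mathbb E_0\Pi(S\mid Y)\to0$. ∎

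## S.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $r_I$ be the scale of $\psi_I$, and $x_I$ a point in its support. For small $\epsilon$, put
$$L=\log(1/\epsilon),\qquad u=\epsilon^{1/\gamma_0},\qquad r_0=(u/\epsilon)^{2/d},\qquad\delta=u^{2/d}=r_0\epsilon^{2/d}.$$
Let $\mathcal I=\{I:|\theta_I|>u\}$ and $f_*=\sum_{I\in\mathcal I}\theta_I\psi_I$. The hypothesis gives $|\mathcal I|\le Rr_0^{-d}$ and $\|f_*-f_0\|^2\le R\epsilon^2$. Boundedness of $\bar f$ gives $|\theta_I|\le Cr_I^{d/2}$, so $r_I\ge c\delta$ for $I\in\mathcal I$. Define the 1-Lipschitz function
$$\rho(x)=\max\Big[\delta,\ \min\Big\{r_0,\ \min_{I\in\mathcal I}(r_I+|x-x_I|)\Big\}\Big].$$
Then
$$\int_\Omega(r_0/\rho)^d\le1+r_0^d\sum_{I\in\mathcal I}\int_\Omega(r_I+|x-x_I|)^{-d}dx\le CL .$$
For $I\in\mathcal I$ we have $\rho\le Cr_I$ on the support of $\psi_I$, so $|\theta_I\partial^\iota\psi_I|\le C\rho^{-|\iota|}$. Each point lies in $O(L)$ of these supports. Lemma S.3 with $\ell=d$ now gives
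$$-\log\Pi(\|f-f_0\|\le2\epsilon L^2)\le\epsilon^{2-2/\gamma'}L^4,$$
uniformly in $f_0$. Take $\epsilon=n^{-\gamma'/2}$ and apply Lemma 2 with $\epsilon_n=2\epsilon L^2$. ∎

*Proof of Corollary 1.* Extend $f_0$ to a function on $\mathbb R^d$ with fixed compact support and comparable norms. Choose wavelets of regularity exceeding $s$ and $\beta$.

In the Besov case we may assume $p\le2$, by embedding. Level $j$ contributes at most $C\min\{2^{jd}u^2,\ u^{2-p}2^{-jp(\beta+d/2-d/p)}\}$ to $\sum_I\min(\theta_I^2,u^2)$. The sum over $j$ is $O(u^{4\beta/(2\beta+d)})$.

For $BV\cap L^\infty$, the coefficients at level $j$ have $\ell^1$ norm $O(2^{j(d/2-1)})$ and maximum $O(2^{-jd/2})$. The level therefore contributes at most $C\min\{u2^{j(d/2-1)},2^{-j}\}$, and the sum is $O\{u^{2/d}\log(e/u)\}$. So Theorem 2 applies with every exponent below $1/d$.

Finally, $\kappa_d<1$ gives $H_q(\kappa_d)\ge H_q(1)\ge\log(q+1)$. Hence
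$$\gamma_0-\gamma'\le\Delta_d\le\frac d{2s}+\frac1{\log(q+1)}.$$
Choose $s$ and $q$ to make the right side smaller than $\eta/2$. ∎

## S.6 Proof of Theorem 3

Put $\epsilon=n^{-\gamma_q/2}$ and $L=\log n$. Let $\Gamma$ contain the breakpoints of all true columns. Take $\rho$ and $\chi_\epsilon$ from the proof of Lemma 1(i). The functions $u_k$ in Lemma S.3 depend on $\rho$, and not on the target $f_*$.

Consider one mode matrix, with true columns $a_{0,z}$. Suppose the columns $a_1,\dots,a_{z-1}$ already drawn are within $\epsilon L^C$ of their targets in $L^2$. Require the variables $\sigma,g_2,\dots,g_q$ of column $z$ to satisfy (S.3). Then $A_1=\sigma\prod_{k\ge2}g_k$ satisfies $A_1e^{u_1}=1+O(\zeta)$. We seek
$$f_*=\chi_\epsilon\Big(a_{0,z}-\sum_{z'<z}c_{z'}a_{0,z'}\Big)\quad\text{with}\quad\langle A_1e^{u_1}f_*,a_{z'}\rangle=0\ \text{ for all }z'<z .$$
By orthonormality, this linear system has matrix $I+O(\epsilon L^C)$ and right side $O(\epsilon L^C)$. It therefore has a solution with $c_{z'}=O(\epsilon L^C)$.

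The center $v_1=f_*e^{u_1}$ satisfies the constraints imposed on $g_1$. So the conditioned version of Lemma S.1(ii) applies, and the proof of Lemma S.3 goes through. Column $z$ lies within $\epsilon L^{C'}$ of $a_{0,z}$ with conditional probability at least $\exp(-n^{1-\gamma_q}L^{C'})$. Induction covers the boundedly many columns.

Next restrict the core means and variances to a fixed compact box on which the variances are positive. All $O(N)$ core entries are then within $1/n$ of their true values with probability at least $e^{-CNL^2}$. Define
$$\mathcal D=V\sum_{i,v}\|\mu^{(i)}(\cdot,t_{iv})-\mu_0^{(i)}(\cdot,t_{iv})\|^2,\qquad K=(n^{1-\gamma_q}+N)L^C .$$
By multilinearity, $\Pi(\mathcal D\le K)\ge e^{-K}$ for large $C$.

We finish with the standard argument for tempered posteriors (Bhattacharya et al., 2019). The likelihood ratio satisfies $\mathbb E_0\mathcal L^\varrho=\exp\{-\varrho(1-\varrho)\mathcal D/2\}$. As in (S.7), $\int\mathcal L^\varrho d\Pi\ge e^{-2K}$ with probability tending to one. Hence the expected tempered posterior mass of the set where $\mathcal D>6K/\{\varrho(1-\varrho)\}$ tends to zero. Dividing by $n=NV$ proves the theorem. ∎
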